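\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem*{sbi}{Self-Bounding Inequality}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Ch}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\df}{\mathrm{def}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\EOL}{\textsc{End-of-Line}}

\begin{document}
\title{Approximating Nash Equilibria in \\ Tree Polymatrix Games of Bounded Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an $n$-player $m$-action polymatrix game over a tree, with utilities in $[0,1]$. How strongly may a single neighbor affect a high-degree player before approximate equilibria become hard to find? We show that if this influence is at most $\rho$, then for every fixed $\varepsilon>0$ a Las Vegas algorithm finds an $\varepsilon$-Nash equilibrium in expected time $\exp\big((m^{\rho}\log nm)^{O(1)}\big)$. This is quasi-polynomial up to $\rho=O(\log\log m/\log m)$, whereas the method of Barman, Ligett, and Piliouras (2015) reaches $\rho=O(\varepsilon^2/\log m)$.

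For a small constant $\varepsilon$ the new threshold is optimal, assuming that \EOL{} instances of size $s$ require randomized time $2^{s^{\Omega(1)}}$: above it, time $\exp(m^{\Omega(\rho)})$ is necessary. Moreover, deciding whether a given action is played in equilibrium is NP-hard, even approximately, already at $\rho=1/\log m$. Hence the algorithm finds equilibria in a range where the exhaustive approach behind earlier approximation schemes is intractable.
\end{abstract}

\section{Introduction}

Polymatrix games model networks of pairwise interactions: the players sit at the vertices of a graph, and each collects the sum of her payoffs from two-player games on the incident edges. Finding an $\varepsilon$-Nash equilibrium of such a game is PPAD-hard for constant $\varepsilon$, even with two actions and bounded degree~\cite{R15}. For a single edge with $m$ actions per player, on the other hand, time $m^{O(\log m/\varepsilon^2)}$ suffices~\cite{LMM}, and quasi-polynomial time is necessary under the exponential time hypothesis for PPAD~\cite{R16}.

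Trees lie between these extremes. Exact equilibria of tree polymatrix games are PPAD-hard to compute~\cite{DFS20}, while approximate ones can be sought by dynamic programming~\cite{KLS}. The algorithms of Ortiz and Irfan~\cite{OI} and of Deligkas, Fearnley, and Savani~\cite{DFS17} handle all tree games with utilities in $[0,1]$, in time exponential in $m$. Barman, Ligett, and Piliouras~\cite{BLP} obtain quasi-polynomial time under a further condition, namely that the payoff entries of a player of degree $d$ lie between $0$ and $\max\{1/d,\ \varepsilon/(2\sqrt{6d\log m})\}$. They leave open whether this condition can be dropped.

We treat the condition as a parameter. Call a game \emph{$\rho$-normalized} if its utilities lie in $[0,1]$ and no single neighbor can change the utility of a degree-$d$ player by more than $\max\{1/d,\rho\}$. The games of~\cite{BLP} are $\rho$-normalized for $\rho=\varepsilon^2/(24\log m)$, and their proof applies with little change to all $\rho$ of this order. It stops there for a clear reason. The proof rounds the strategies of a player's children at random and needs all $m$ of her payoffs to stay concentrated, which can fail once $\rho$ reaches $1/\log m$. This leads to our question: \emph{how does the complexity of finding an approximate equilibrium depend on $\rho$, and is $1/\log m$ the limit of quasi-polynomial time?}

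\paragraph{Results.}
Our main result (Theorem~\ref{thm:main}) is a Las Vegas algorithm that finds an $\varepsilon$-Nash equilibrium of an $n$-player $m$-action $\rho$-normalized game over a tree in expected time
\[
\exp\Big(\big(m^{\rho}\log nm\big)^{O(\varepsilon^{-2}\log(1/\varepsilon))}\Big).
\]
Thus, for fixed $\varepsilon$, the exponential dependence on $m$ in~\cite{OI,DFS17} is replaced by an exponential dependence on $m^{O(\rho)}\,\mathrm{polylog}(nm)$. The running time is quasi-polynomial whenever $\rho=O(\log\log m/\log m)$.

Two lower bounds complement the algorithm. Both hold on trees of depth two, for an absolute constant $\varepsilon_0>0$. First, suppose that the PPAD-complete problem \EOL{} requires randomized time $2^{s^{\Omega(1)}}$ on instances of size $s$. Then finding an $\varepsilon_0$-Nash equilibrium requires time $\exp(m^{\Omega(\rho)})$ for every nonincreasing, efficiently computable $\rho(m)=\omega(\log\log m/\log m)$ (Theorem~\ref{thm:lower}). Under this hypothesis, the threshold for quasi-polynomial time is therefore $\Theta(\log\log m/\log m)$.

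Second, already for $\rho=1/\log m$, it is NP-hard to tell whether a given action is played with certainty in some exact equilibrium or is rarely played in every $\varepsilon_0$-Nash equilibrium (Theorem~\ref{thm:np}). The schemes of~\cite{LMM,BLP,OI,DFS17} tabulate an approximation of \emph{every} equilibrium, and so they answer questions of this kind. Between $1/\log m$ and $\log\log m/\log m$ such tabulation is NP-hard, and yet \emph{some} approximate equilibrium can be found in quasi-polynomial time.

\paragraph{Techniques.}
Like~\cite{KLS,BLP}, we process the tree from the leaves up and record strategies that extend to approximate equilibria of subtrees. Our tables, however, are deliberately incomplete. At each player we enumerate table entries for only a few children. All other children receive arbitrary \emph{default} entries, chosen without regard to their effect on the parent.

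The difficulty is to show that the tables never become empty. We apply Brouwer's theorem to an auxiliary system that is built from the defaults. In this system each player plays her expected logit response~\cite{MP} to a random profile of her children. A child is used faithfully if it has a noticeable effect on the actions that the parent \emph{actually plays}, and is replaced by a default otherwise. At a fixed point, the defaults may still change the parent's payoffs and best responses substantially. Our key lemma shows that the parent nevertheless has, with good probability, an approximate best response that her neighbors can hardly distinguish from her fixed-point strategy.

The lemma is proved by resampling a small fraction of the children, which produces many near-optimal responses; this idea is borrowed from Chatterjee's work on multiple valleys~\cite{Cha}. A hypercontractive inequality shows that these responses rely on different children. The quantity $m^{\rho}$ enters because one child changes the logit probabilities by a factor of at most $m^{O(\rho/\varepsilon)}$. The matching lower bound comes from letting one root play $1/\rho$ copies of a hard game at once.

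\section{Notation and Preliminaries}
\label{sec:notation}

There are $n\ge 2$ players with $m\ge 2$ actions each; smaller action sets can be padded with duplicates. We write $\Delta^m$ for the set of distributions over $[m]$ and $\log$ for the base-two logarithm. Inequalities between vectors are coordinate-wise. Running times omit factors polynomial in the bit length of the input.

The \emph{regret} of $y\in\Delta^m$ against a payoff vector $v\in\mathbb{R}^m$ is $\max_j v_j-\ip{v}{y}$. For a mixed strategy profile $x$, let $v_q(x)$ be the vector of expected utilities of the actions of player $q$.

\begin{definition}[$\varepsilon$-Nash equilibrium]
A profile $x$ is an $\varepsilon$-Nash equilibrium if every $x_q$ has regret at most $\varepsilon$ against $v_q(x)$. It is $\varepsilon$-well-supported if the same holds for every action in the support of every $x_q$.
\end{definition}

\paragraph{Polymatrix Games.}
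A polymatrix game over a graph has an $m\times m$ matrix $A_{q,c}$ for each ordered pair of neighbors, and $v_q(x)=\sum_c A_{q,c}x_c$, where $c$ ranges over the neighbors of $q$. Define $r_{q,c}\in\mathbb{R}^m$ by
\[
r_{q,c}(j):=\max_k A_{q,c}(j,k)-\min_k A_{q,c}(j,k).
\]
The \emph{influence} of $c$ on $q$ is $\max_j r_{q,c}(j)$. This is the quantity that is bounded in Lipschitz games~\cite{AS}.

\begin{definition}[$\rho$-Normalized Polymatrix Game]
For $\rho\in(0,1]$, a polymatrix game is $\rho$-normalized if all utilities lie in $[0,1]$ and every neighbor of a player of degree $d$ has influence at most $\max\{1/d,\rho\}$ on her.
\end{definition}

Let $\bar A_{q,c}$ be obtained from $A_{q,c}$ by subtracting from each row its minimum, and let $o_q(j):=\sum_c\min_k A_{q,c}(j,k)$. When $q$ plays $j$, her smallest possible utility is $o_q(j)$ and her largest is $o_q(j)+\sum_c r_{q,c}(j)$. Hence, if utilities lie in $[0,1]$,
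\begin{equation}
\label{eq:budget}
v_q(x)=o_q+\sum_c\bar A_{q,c}x_c,\qquad 0\le \bar A_{q,c}x_c\le r_{q,c},\qquad o_q\ge 0,\qquad o_q+\sum_c r_{q,c}\le\mathbf{1}.
\end{equation}

We measure a change in a player's strategy by its effect on her neighbors. Let $T_q$ be the matrix with rows $\bar A_{c,q}(j,\cdot)/r_{c,q}(j)$, for all neighbors $c$ of $q$ and all $j\in[m]$, where $0/0=0$. It has at most $nm$ rows and entries in $[0,1]$. Define the seminorm $\|y\|_q:=\|T_q y\|_\infty$. By~\eqref{eq:budget},
\begin{equation}
\label{eq:lip}
\|v_q(x)-v_q(x')\|_\infty\le\max_{c}\|x_c-x'_c\|_c,
\end{equation}
where the maximum is over the neighbors of $q$. The \emph{defect} of $y\in\Delta^m$ against $v$ is
\[
D_q(y,v):=\min_{y'\in\Delta^m}\Big(\max_j v_j-\ip{v}{y'}+\|y'-y\|_q\Big).
\]
A small defect means that some approximate best response to $v$ looks like $y$ to the neighbors of $q$. The defect is computable by linear programming, and
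\begin{equation}
\label{eq:defect}
|D_q(y,v)-D_q(\hat y,\hat v)|\le\|y-\hat y\|_q+2\|v-\hat v\|_\infty .
\end{equation}

\paragraph{Uniform Probability Distributions.}
Let $k(\gamma):=\lceil 2\ln(4nm)/\gamma^2\rceil$. We use the sampling argument of~\cite{Alt,LMM}: by Hoeffding's inequality and a union bound, every convex combination of vectors in $[-1,1]^N$, with $N\le nm$, is within $\ell_\infty$ distance $\gamma$ of the average of some $k(\gamma)$ of them (repetitions allowed). Let $U_\gamma$ be the set of uniform distributions over multisets of $k(\gamma)$ actions. Then $|U_\gamma|\le m^{k(\gamma)}$, and for every $q$ and $y\in\Delta^m$ some $\hat y\in U_\gamma$ satisfies $\|\hat y-y\|_q\le\gamma$.

\medskip
We will also need the following lower-tail bound of Boucheron, Lugosi, and Massart~\cite{BLM}.

\begin{sbi}
Let $Z\ge0$ be a function of independent random variables $X_1,\ldots,X_d$. Suppose that for each $i$ there is a function $Z_i$ of the variables other than $X_i$ such that $0\le Z-Z_i\le 1$, and that $\sum_i(Z-Z_i)\le Z$. Then for $s>0$,
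\[
\Pr(Z\le\E Z-s)\le\exp\left(-\frac{s^2}{2\,\E Z}\right).
\]
\end{sbi}

\section{Algorithm for Bounded Influence}
\label{sec:alg}

Fix a $\rho$-normalized game over a tree and $\varepsilon\in(0,1/2]$. We may assume $\rho\ge1/\log m$, since raising $\rho$ to this value at most doubles $m^\rho$. Root the tree, and let $\Ch(q)$ be the set of children of $q$. The root gets a dummy parent with zero matrix and zero seminorm. When the parent of $q$ plays $z$ and the children play $(x_c)_c$, we write the payoff vector of $q$ as $v_q(z,(x_c)_c)$.

A child of $q$ is \emph{strong} if its influence on $q$ exceeds $\rho$, and \emph{weak} otherwise. A player with a strong child has degree less than $1/\rho$, so no player has more than $\log m$ strong children. We use the parameters
\begin{gather*}
\alpha:=\frac{\varepsilon}{100},\qquad
\theta:=\frac{\ln(100m)}{\alpha},\qquad
\zeta:=\frac{\alpha^2}{6\ln\big((2nm)^{k(\alpha)}/\alpha\big)},\qquad
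\delta:=\big(\zeta^2\alpha^{1+2\theta\rho}\big)^{4/\alpha},\\
U:=U_\alpha,\qquad
\beta:=\frac{\ln(100n|U|)}{\alpha},\qquad
\gamma:=\frac{e^{-\theta\rho}}{2\beta\theta}\le\alpha,\qquad
h:=\left\lceil\log m+\frac2\delta\right\rceil .
\end{gather*}

For each player $q$ and each strategy $z\in U$ of her parent, the algorithm builds a set $W_q(z)\subseteq U$. Every $y\in W_q(z)$ is stored with a \emph{certificate}. This is a list $(z_c,x_c)_{c\in\Ch(q)}$ of pairs in $U\times U$ such that
\begin{equation}
\label{eq:cert}
x_c\in W_c(z_c)\ \text{ and }\ \|z_c-y\|_q\le4\alpha\ \text{ for all }c\in\Ch(q),
\qquad D_q\big(y,v_q(z,(x_c)_c)\big)\le19\alpha .
\end{equation}
Once $W_q(z)$ is built, an arbitrary element of it is named the \emph{default} $\df_q(z)$.

Defaults need not vary continuously with the parent's strategy, so we smooth them as in the exponential mechanism~\cite{MT}. For $y\in\Delta^m$, let $\phi_q(y)$ be the distribution over $U$ that gives $u$ probability proportional to $\exp(-\beta\|u-y\|_q)$. Some $u\in U$ is within $\alpha$ of $y$, and so
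\begin{equation}
\label{eq:near}
\Pr_{u\sim\phi_q(y)}\big(\|u-y\|_q>2\alpha\big)\le|U|e^{-\alpha\beta}=\frac1{100n}.
\end{equation}
If $\|y-\tilde y\|_q\le\gamma$, then the probabilities under $\phi_q(y)$ and $\phi_q(\tilde y)$ agree up to a factor $e^{2\beta\gamma}$. Their total variation distance therefore satisfies
\begin{equation}
\label{eq:tv}
d_{\mathrm{TV}}\big(\phi_q(y),\phi_q(\tilde y)\big)\le2\beta\gamma=e^{-\theta\rho}/\theta .
\end{equation}

A \emph{plan} for $(q,z,y)$ consists of a strategy $\tilde y\in U_\gamma$, a set $S\subseteq\Ch(q)$ with $|S|\le h$, and an entry $x_c\in W_c(y)$ for each $c\in S$. A \emph{trial} of the plan sets $z_c=y$ for $c\in S$. For every other child it independently draws $z_c\sim\phi_q(\tilde y)$ and sets $x_c=\df_c(z_c)$.\footnote{It is enough to sample within total variation distance $1/(100n)$; the proof of Lemma~\ref{lem:nonempty} has room for this error.} The trial \emph{succeeds} if~\eqref{eq:cert} holds. The total number of plans, over all $(q,z,y)$, is at most
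\[
K:=n\,|U|^2\,|U_\gamma|\,(n|U|+1)^h .
\]

\begin{algorithm}[ht]
\caption{Dynamic program with defaults}
\label{alg:dp}
{\bf Input:} A $\rho$-normalized polymatrix game over a rooted tree. {\bf Output:} An $\varepsilon$-Nash equilibrium.
\begin{algorithmic}[1]
\FORALL{players $q$, children before parents}
\FORALL{$z\in U$}
\STATE $W_q(z)\leftarrow\varnothing$
\FORALL{$y\in U$ and all plans for $(q,z,y)$}
\STATE Run $\lceil4\ln(2K)\rceil$ trials. If one succeeds, add $y$ to $W_q(z)$ and store the certificate.
\ENDFOR
\STATE If $W_q(z)=\varnothing$, abandon this run and start afresh. Otherwise fix $\df_q(z)\in W_q(z)$.
\ENDFOR
\ENDFOR
\STATE Return the profile given by Lemma~\ref{lem:backtrack}.
\end{algorithmic}
\end{algorithm}

We first check that a completed run yields an equilibrium.

\begin{lemma}
\label{lem:backtrack}
From an entry of a table of the root and the stored certificates, an $\varepsilon$-Nash equilibrium can be computed by solving $n$ linear programs.
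\end{lemma}

\begin{proof}
Following certificates down the tree gives each player $q$ a pair $(z_q,x_q)$ such that $x_q\in W_q(z_q)$ has certificate $(z_c,x_c)_{c\in\Ch(q)}$. If $p$ is the parent of $q$, then $\|z_q-x_p\|_p\le4\alpha$. By~\eqref{eq:lip} and~\eqref{eq:defect}, $D_q(x_q,v_q(x))\le27\alpha$. Let $x'_q$ attain the minimum that defines this defect. Then $x'_q$ has regret at most $27\alpha$ against $v_q(x)$, and $\|x'_q-x_q\|_q\le27\alpha$. By~\eqref{eq:lip}, $\|v_q(x')-v_q(x)\|_\infty\le27\alpha$. So every regret in the profile $x'$ is at most $81\alpha<\varepsilon$.
\end{proof}

The next two lemmas control the effect of the defaults. On a finite product probability space, let $P$ be the operator $Pg(X):=\E[g(X')\mid X]$, where $X'$ is obtained from $X$ by resampling each coordinate independently with probability $\alpha$. A positive function is \emph{$\Lambda$-regular} if changing one coordinate changes its value by a factor of at most $\Lambda$. The usual hypercontractive inequality for $P$ degrades with the smallest atom of the space, which for us is tiny. Regularity is known to remove this dependence from log-Sobolev inequalities~\cite{STY}, and a related principle underlies global hypercontractivity~\cite{KLLM}. We prove the form that we need directly.

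\begin{lemma}
\label{lem:hyper}
Let $g$ be $\Lambda$-regular, let $a>0$ satisfy $a\ln\Lambda\le1$, and let $b:=(1+\alpha/2)a$. Then $\|Pg\|_{L^{1+b}}\le\|g\|_{L^{1+a}}$.
\end{lemma}

\begin{proof}
Suppose first that there is one coordinate. Scale $g$ so that $\E g=1$; then $g\le\Lambda$ and $Pg=(1-\alpha)g+\alpha$. For $s>0$ put
\[
\psi_s(t):=\frac{t^{1+s}-1-(1+s)(t-1)}{s(1+s)},
\]
so that $\psi_s(1)=\psi_s'(1)=0$ and $\psi_s''(t)=t^{s-1}$. On $(0,\Lambda]$ we have $\psi_b''\le\Lambda^{b-a}\psi_a''\le e^{\alpha/2}\psi_a''$, and hence $\psi_b\le e^{\alpha/2}\psi_a$. By convexity, $\psi_b(Pg)\le(1-\alpha)\psi_b(g)$. Since $b(1-\alpha)e^{\alpha/2}\le a$, Bernoulli's inequality gives
\begin{align*}
\E(Pg)^{1+b}&=1+b(1+b)\E\psi_b(Pg)\le1+a(1+b)\E\psi_a(g)\\
&\le\big(1+a(1+a)\E\psi_a(g)\big)^{\frac{1+b}{1+a}}=\big(\E g^{1+a}\big)^{\frac{1+b}{1+a}} .
\end{align*}

For several coordinates we use induction. Write $X=(X_1,X_{-1})$, and let $P'$ be the resampling operator on $X_{-1}$. For fixed $X_{-1}$, the function $P'g$ is $\Lambda$-regular in $X_1$. For fixed $X_1$, the function $g$ is $\Lambda$-regular in $X_{-1}$. The one-coordinate case, Minkowski's integral inequality, and the induction hypothesis give in turn
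\[
\|Pg\|_{L^{1+b}}
\le\big\|\,\|P'g\|_{L^{1+a}(X_1)}\big\|_{L^{1+b}(X_{-1})}
\le\big\|\,\|P'g\|_{L^{1+b}(X_{-1})}\big\|_{L^{1+a}(X_1)}
\le\|g\|_{L^{1+a}} .\qedhere
\]
\end{proof}

Let $\sigma(v)\in\Delta^m$ be the logit response, $\sigma_j(v):=e^{\theta v_j}/\sum_k e^{\theta v_k}$. It maximizes $\ip{v}{y}$ plus $1/\theta$ times the entropy of $y$, so its regret against $v$ is at most $(\ln m)/\theta\le\alpha$. The following is the key lemma. It does not require the payoff vector $V$ to be concentrated.

\begin{lemma}
\label{lem:round}
Let $w,r_1,\ldots,r_d\in\mathbb{R}^m$ be nonnegative, with $r_c\le\rho\mathbf{1}$ for all $c$ and $w+\sum_c r_c\le\mathbf{1}$. Let $X_1,\ldots,X_d$ be independent, finitely supported random vectors with $0\le X_c\le r_c$. Put $V:=w+\sum_c X_c$ and $\bar y:=\E\sigma(V)$. If $\ip{r_c}{\bar y}\le\delta$ for all $c$, then $\E D_q(\bar y,V)\le7\alpha$ for every player $q$.
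\end{lemma}

\begin{proof}
Write $M:=\E\max_j V_j$. Let $X'$ be the resampled copy of $X=(X_c)_c$, let $V':=w+\sum_c X'_c$, and define the random strategy $Y:=\E[\sigma(V')\mid X]$. Note that $\E Y=\bar y$.

\emph{Step 1: $Y$ is nearly optimal.} The pair $(X,X')$ is exchangeable, so $\E[V\mid X']=(1-\alpha)V'+\alpha\E V\ge V'-\alpha\mathbf{1}$. Therefore
\begin{equation}
\label{eq:step1}
\E\ip{V}{Y}=\E\ip{V}{\sigma(V')}\ge\E\ip{V'}{\sigma(V')}-\alpha\ge M-2\alpha .
\end{equation}

\emph{Step 2: $Y$ draws little payoff from any one child.} Fix $c$ with $r_c\ne0$. Put $g(X):=\ip{r_c}{\sigma(V)}$ and $\mu_c:=\E g=\ip{r_c}{\bar y}\le\delta$. Then $0<g\le1$ and $Pg=\ip{r_c}{Y}$. Changing one of the vectors $X_1,\ldots,X_d$ moves every $V_j$ by at most $\rho$, so $g$ is $e^{2\theta\rho}$-regular. Apply Lemma~\ref{lem:hyper} with $a=1/(1+2\theta\rho)$. Since $b\le2a$ and $(b-a)/(1+a)\ge a\alpha/4$,
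\[
\E\big[Pg\cdot 1_{\{Pg>\zeta\}}\big]
\le\zeta^{-b}\,\E(Pg)^{1+b}
\le\zeta^{-b}\mu_c^{\frac{1+b}{1+a}}
\le\mu_c\,\zeta^{-2a}\delta^{a\alpha/4}
=\alpha\mu_c .
\]
We have $\ip{X_c}{Y}\le\ip{r_c}{Y}$ and $\sum_c\mu_c\le1$. So capping each term $\ip{X_c}{Y}$ at $\zeta$ loses at most $\alpha$ in total, in expectation. With~\eqref{eq:step1},
\begin{equation}
\label{eq:step2}
\E\Big[\ip{w}{Y}+\sum_c\min\{\ip{X_c}{Y},\zeta\}\Big]\ge M-3\alpha .
\end{equation}

\emph{Step 3: capped optima are concentrated.} For $t\in[-1,1]^m$ define
\[
F_t(X):=\max_{y\in\Delta^m}\Big(1+\ip{w+t}{y}+\sum_c\min\{\ip{X_c}{y},\zeta\}\Big)\in[0,3].
\]
Taking $y=Y$ and using~\eqref{eq:step2} gives $\E F_t\ge1+M-3\alpha+\ip{t}{\bar y}$. Let $F_{t,c}$ be the same maximum with the $c$th summand left out. If $y^*$ attains $F_t$, then $0\le F_t-F_{t,c}\le\min\{\ip{X_c}{y^*},\zeta\}$. These differences sum to at most $F_t$, because $1+\ip{w+t}{y^*}\ge0$. The self-bounding inequality, applied to $F_t/\zeta$, now gives $\Pr(F_t\le\E F_t-\alpha)\le\exp(-\alpha^2/(6\zeta))$. Also, $F_t\le1+\max_j(V_j+t_j)$. Hence, except with probability $\exp(-\alpha^2/(6\zeta))=\alpha(2nm)^{-k(\alpha)}$,
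\begin{equation}
\label{eq:step3}
\max_j(V_j+t_j)-\ip{t}{\bar y}\ge M-4\alpha .
\end{equation}

\emph{Step 4: duality.} Let $\mathcal{T}$ be the convex hull of the rows of $T_q$ and their negatives, so that $\|y\|_q=\max_{t\in\mathcal{T}}\ip{t}{y}$. By the sampling argument of Section~\ref{sec:notation}, $\mathcal{T}$ has an $\alpha$-net in $\ell_\infty$ of size at most $(2nm)^{k(\alpha)}$. With probability at least $1-\alpha$, inequality~\eqref{eq:step3} holds throughout this net. It then holds throughout $\mathcal{T}$ with $6\alpha$ in place of $4\alpha$, and the minimax theorem gives
\[
H:=\max_{y\in\Delta^m}\big(\ip{V}{y}-\|y-\bar y\|_q\big)
=\min_{t\in\mathcal{T}}\max_{y\in\Delta^m}\big(\ip{V+t}{y}-\ip{t}{\bar y}\big)\ge M-6\alpha .
\]
We always have $H\ge\ip{V}{\bar y}\ge0$, and $M\le1$, so $\E H\ge M-7\alpha$. Finally, $D_q(\bar y,V)=\max_j V_j-H$.
\end{proof}

We now define the auxiliary system. It is used only in the analysis. Suppose that the defaults of all descendants of $q$ have been fixed. For $c\in\Ch(q)$ and $y\in\Delta^m$, let $\lambda_c(y):=1$ if $c$ is strong, and otherwise let
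\[
\lambda_c(y):=\min\big\{1,\ \max\{0,\ 2\ip{r_{q,c}}{y}/\delta-1\}\big\}.
\]
By~\eqref{eq:budget}, $\sum_c\ip{r_{q,c}}{y}\le1$, so at most $h$ children have $\lambda_c(y)>0$. Every child with $\lambda_c(y)<1$ is weak and has $\ip{r_{q,c}}{y}<\delta$.

Given strategies $z$, $y$, and $(y_c)_{c\in\Ch(q)}$ in $\Delta^m$, perform the following experiment with all choices independent. Put each child $c$ in a set $S$ with probability $\lambda_c(y)$, and draw $u_c\sim\phi_q(y)$. Let $\xi_c:=y_c$ if $c\in S$, and $\xi_c:=\df_c(u_c)$ otherwise. Define
\[
\Phi_q\big(z,y,(y_c)_c\big):=\E\,\sigma\big(v_q(z,(\xi_c)_c)\big).
\]
This map is continuous. Working up from the leaves, call $y$ \emph{ideal for $(q,z)$} if $y=\Phi_q(z,y,(y_c)_c)$ for some strategies $y_c$ such that each $y_c$ is ideal for $(c,y)$.

An ideal strategy exists for every $z\in\Delta^m$. Indeed, fix the parent of $q$ at $z$, and update every player $s$ in the subtree of $q$ simultaneously by $\Phi_s$. This is a continuous self-map of a product of simplices, so it has a fixed point by Brouwer's theorem. At a fixed point, every strategy is ideal for its player and the strategy of her parent.

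Call a run of Algorithm~\ref{alg:dp} \emph{good} if every plan that it considers whose trials succeed with probability at least $1/4$, given the children's tables, has a successful trial. By a union bound, a run is good with probability at least $1-K(3/4)^{4\ln(2K)}\ge1/2$.

\begin{lemma}
\label{lem:nonempty}
In a good run, the following holds for every player $q$, with parent $p$. If $y$ is ideal for $(q,z)$, and $\hat z,\hat y\in U$ satisfy $\|\hat z-z\|_p\le\alpha$ and $\|\hat y-y\|_q\le\alpha$, then $\hat y\in W_q(\hat z)$. In particular, no table is empty and the run is completed.
\end{lemma}

\begin{proof}
We use induction on the order in which the players are processed. The first assertion for $q$ implies that her tables are nonempty, since we may take $z=\hat z$ and any ideal $y$. So we may assume that the run reaches $q$ and that the defaults below $q$ are defined.

Let $(y_c)_c$ witness that $y$ is ideal. Choose $\hat y_c\in U$ with $\|\hat y_c-y_c\|_c\le\alpha$; by induction, $\hat y_c\in W_c(\hat y)$. Choose also $\tilde y\in U_\gamma$ with $\|\tilde y-y\|_q\le\gamma$.

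Run the experiment that defines $\Phi_q$, and put $V:=v_q(z,(\xi_c)_c)$, so that $y=\E\sigma(V)$. Apply Lemma~\ref{lem:round} to the vectors $X_c=\bar A_{q,c}\xi_c$ of the children with $\lambda_c(y)<1$, with $r_c=r_{q,c}$. The remaining terms of $V$ are deterministic and form $w$. The hypotheses hold by~\eqref{eq:budget} and the definition of $\lambda_c$. By Markov's inequality,
\begin{equation}
\label{eq:event1}
\Pr\big(D_q(y,V)\le14\alpha\big)\ge1/2 .
\end{equation}

Using~\eqref{eq:tv}, couple each $u_c$ with a sample $\tilde u_c\sim\phi_q(\tilde y)$ so that the indicator $I_c$ of $u_c\ne\tilde u_c$ has mean at most $e^{-\theta\rho}/\theta$. We take the pairs $(u_c,\tilde u_c)$ independent of each other and of $S$. For $j\in[m]$ let $J_j:=\sum_{c\text{ weak}}r_{q,c}(j)I_c$. Since $e^s-1\le se^s$,
\[
\E e^{\theta J_j}\le\exp\Big(\frac{e^{-\theta\rho}}{\theta}\sum_{c\text{ weak}}\big(e^{\theta r_{q,c}(j)}-1\big)\Big)\le\exp\Big(\sum_c r_{q,c}(j)\Big)\le e .
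\]
Hence $\Pr(\max_j J_j>\alpha)\le m\,e^{1-\theta\alpha}<0.03$. By~\eqref{eq:near}, with probability at least $0.99$ every child has $\|\tilde u_c-\hat y\|_q\le2\alpha+\gamma+\alpha\le4\alpha$.

Set $(z_c,x_c):=(\hat y,\hat y_c)$ for $c\in S$, and $(z_c,x_c):=(\tilde u_c,\df_c(\tilde u_c))$ for $c\notin S$. Put $\hat V:=v_q(\hat z,(x_c)_c)$. By~\eqref{eq:lip}, replacing $z$ and $(y_c)_{c\in S}$ by $\hat z$ and $(\hat y_c)_{c\in S}$ moves each payoff by at most $\alpha$. The children outside $S$ are weak, so replacing their defaults moves the $j$th payoff by at most $J_j$. By~\eqref{eq:defect} and~\eqref{eq:event1}, with probability at least $0.46$ we have both
\[
D_q(\hat y,\hat V)\le14\alpha+\alpha+2\cdot2\alpha=19\alpha
\]
and $\|z_c-\hat y\|_q\le4\alpha$ for all $c$. In that case $(z_c,x_c)_c$ is a certificate for $\hat y\in W_q(\hat z)$.

Some value of $S$, necessarily of size at most $h$, gives this event conditional probability at least $0.46$. Conditioned on that value, $(z_c,x_c)_c$ is distributed as a trial of the plan $(\tilde y,S,(\hat y_c)_{c\in S})$ for $(q,\hat z,\hat y)$. Since the run is good, it adds $\hat y$ to $W_q(\hat z)$.
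\end{proof}

The main result now follows.

\begin{theorem}
\label{thm:main}
For $\varepsilon\in(0,1/2]$, Algorithm~\ref{alg:dp} finds an $\varepsilon$-Nash equilibrium of any $n$-player $m$-action $\rho$-normalized polymatrix game over a tree in expected time
\[
\exp\Big(\big(m^{\rho}\log nm\big)^{O(\varepsilon^{-2}\log(1/\varepsilon))}\Big).
\]
For fixed $\varepsilon$ and $\rho=O(\log\log m/\log m)$, this is quasi-polynomial in $nm$.
\end{theorem}

\begin{proof}
The output is correct by Lemma~\ref{lem:backtrack}. By Lemma~\ref{lem:nonempty}, the expected number of runs is at most two. Each run takes time polynomial in $K$. Put $Q:=m^\rho\log nm\ge2$. The quantities $\theta$, $\beta$, $1/\zeta$, and $\ln(n|U|)$ are all $(Q/\alpha)^{O(1)}$, and $\theta\rho=O(\alpha^{-1}\ln Q)$. Hence
\[
\ln|U_\gamma|\le k(\gamma)\ln m=Q^{O(1/\alpha)},\qquad
\ln\frac1\delta=\frac4\alpha\Big(2\ln\frac1\zeta+(1+2\theta\rho)\ln\frac1\alpha\Big)=O\Big(\frac{\ln(1/\alpha)}{\alpha^2}\ln Q\Big).
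\]
It follows that $\ln K=O\big(h\ln(n|U|)+\ln|U_\gamma|\big)=Q^{O(\varepsilon^{-2}\log(1/\varepsilon))}$. For the last claim, note that $\rho=O(\log\log m/\log m)$ means $m^\rho=(\log m)^{O(1)}$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

In \EOL{}~\cite{Pap,DGP}, successor and predecessor circuits describe a loopless directed graph on $\{0,1\}^k$ with in- and out-degrees at most one. The vertex $0^k$ has an outgoing edge and no incoming edge. The task is to find another \emph{unbalanced} vertex, that is, one whose two degrees differ. We first reduce this PPAD-complete problem to tree games with no bound on influence, and then lower the influence by taking a product.

\paragraph{A Grid Problem.}
It is convenient to pass through a relative of the mutilated chessboard problem~\cite{HG}. In the grid $\{0,1,2\}^\ell$, two points are adjacent if they differ by one in a single coordinate. An instance is a circuit by which every point \emph{chooses} an adjacent point. A solution is a point that is not chosen back by the point that it chooses.

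\begin{lemma}
\label{lem:grid}
\EOL{} reduces to the grid problem in polynomial time.
\end{lemma}

\begin{proof}
Replace each edge $u\to v$ by the path in $\{0,1\}^{2k+1}$ through
\[
(u,u,0),\quad(u,v,0),\quad(u,v,1),\quad(v,v,1),\quad(v,v,0),
\]
flipping differing bits from left to right. An interior vertex of such a path is not of the form $(u',u',0)$. It also determines its path, through its first block if its last bit is $0$ and through its second block otherwise. We obtain a directed graph on $\{0,1,2\}^{2k+1}$, with all other points isolated, whose degrees are at most one and whose edges are locally computable. Its unbalanced vertices are the points $(u,u,0)$ with $u$ unbalanced.

Let $\ell=2k+2$. For $w\in\{0,1,2\}^{2k+1}$, put $w^{\rm in}:=(w,1)$ and $w^{\rm out}:=(w,2)$ if the coordinate sum of $w$ is even, and exchange the two if it is odd. For each edge $w\to w'$, the points $w^{\rm out}$ and $(w')^{\rm in}$ are adjacent, and they choose each other. The points $(\mathbf{0},0)$ and $\mathbf{0}^{\rm in}$ choose each other. For $w\ne\mathbf{0}$, the point $(w,0)$ chooses the point obtained by exchanging the values $1$ and $2$ in its first nonzero coordinate. Every remaining point $w^{\rm in}$ or $w^{\rm out}$ chooses the other one of these two. Only a choice of the last kind can fail to be returned, and then $w\ne\mathbf{0}$ is unbalanced.
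\end{proof}

Give a grid edge in direction $i$ the \emph{label} $(i,+)$ if it joins the values $0$ and $1$, and the label $(i,-)$ if it joins $1$ and $2$. Let $L(z)$ be the label of the edge from $z$ to its choice. Note that $L(z)\ne(i,+)$ if $z_i=2$, and $L(z)\ne(i,-)$ if $z_i=0$.

\paragraph{Cells.}
Let $\tau:=1/100$ and $\varepsilon_0:=(\tau/900)^2$. We describe games with utilities in $[-50,50]$, analyze their $\tau$-well-supported equilibria, and finally rescale the utilities to $[0,1/3]$. This suffices by a standard conversion~\cite{DGP,CDT}. Given an $\varepsilon_0$-Nash equilibrium of the rescaled game, move all mass on actions of regret above $\sqrt{\varepsilon_0}$ to a best response. Each player moves mass at most $\sqrt{\varepsilon_0}$, so by~\eqref{eq:budget} each payoff changes by at most $\sqrt{\varepsilon_0}$. The result is $3\sqrt{\varepsilon_0}$-well-supported, which is $\tau$-well-supported on the original scale.

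Each player will be a team of \emph{agents} (compare~\cite{DFS20}, where one player simulates several gates). Her action is a tuple of actions of her agents, and her utility is the sum of their payoffs. For each action of an agent, the payoff is an affine function of the strategies of agents of neighboring players. This defines a polymatrix game. In a $\tau$-well-supported equilibrium, every agent uses only actions within $\tau$ of its best one.

The \emph{bit} $[f]$ is an agent with actions $0$ and $1$, which pay $0$ and $f$. We identify a bit with its probability of playing $1$. Thus $[f]=1$ if $f>\tau$, and $[f]=0$ if $f<-\tau$.

A \emph{cell} consists of an inner player, adjacent to the root, and an outer player, adjacent only to the inner one. It receives a \emph{push} $\pi$, which is a linear function of the root's strategy. For $t\in\{1,2,3,4,6,7,8,9\}$, its bits are
\begin{align*}
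\text{inner player:}\qquad & x=\big[x'-\tfrac12+\tfrac34\pi\big], & R_t&=\big[R'_t-\tfrac12\big];\\
\text{outer player:}\qquad & x'=\big[x-\tfrac12\big], & R'_t&=\big[x-\tfrac{t}{10}\big].
\end{align*}
We call $x$ the \emph{state} of the cell and the $R_t$ its \emph{readouts}. In every $\tau$-well-supported equilibrium:
\begin{itemize}
\item[(C1)] If $\pi\ge1$ then $x=1$. If $\pi\le-1$ then $x=0$.
\item[(C2)] If $0<x<\frac12-\tau$ then $\pi>\frac12$. If $\frac12+\tau<x<1$ then $\pi<-\frac12$.
\item[(C3)] If $x>\frac t{10}+\tau$ then $R_t=1$. If $x<\frac t{10}-\tau$ then $R_t=0$.
\end{itemize}
Properties (C1) and (C3) are immediate. For (C2), $x<\frac12-\tau$ forces $x'=0$, and then $x>0$ requires $\frac34\pi\ge\frac12-\tau$. The other half is symmetric.

\paragraph{The Game.}
The root has nine agents: a \emph{steerer}, and a \emph{writer} and an \emph{eraser} for each of four \emph{evaluators}. There are $\ell$ \emph{position cells}, which hold a grid point. The actions of the steerer are the labels. The push on position cell $i$ is the steerer's probability of $(i,+)$ minus its probability of $(i,-)$.

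The inputs of evaluator $a\in[4]$ are the readouts $R_a$ and $R_{a+5}$ of all position cells. If they are all $0$ or $1$, we call the evaluator \emph{clean}. It then \emph{reads} the point $z$ in which $z_i$ is $R_a+R_{a+5}$ at position cell $i$. Using several shifted readings follows~\cite{DGP,CDT}. Fix a Boolean circuit of fan-in two, with gates $1,2,\ldots$ in topological order, that takes these $2\ell$ inputs. For each label $\lambda$ it has a gate $g_\lambda$ that indicates whether $L(z)=\lambda$.

Each evaluator has two \emph{work cells} $(g,0)$ and $(g,1)$ per gate $g$, and we number them $1,2,\ldots$ in lexicographic order. Write $\hi_k$ and $\lo_k$ for the readouts $R_7$ and $R_3$ of work cell $k$. The \emph{variables} of the evaluator are its inputs and the readouts $\hi_k$. Cell $k=(g,b)$ has a Boolean \emph{rule} $f_k$ of at most four variables, which equals $1$ exactly when
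\begin{itemize}
\item $g=1$, or at least one of $\hi_{(g-1,0)}$ and $\hi_{(g-1,1)}$ is $1$; and
\item gate $g$ outputs $b$ when the value of each earlier gate $g'$ is read from $\hi_{(g',1)}$.
\end{itemize}
In a clean evaluator, the \emph{correct value} of cell $(g,b)$ is $1$ if gate $g$ has value $b$ on the inputs, and $0$ otherwise. Each rule returns the correct value of its cell when its variables are correct. We also have the following property.
\begin{itemize}
\item[($*$)] Let cell $k$ have correct value $1$. Set the inputs and the variables of cells before $k$ correctly, and set all other variables to $0$. Then $f_{k'}=0$ for all $k'>k$.
\end{itemize}
Indeed, the rule of the other cell of the same gate returns its correct value $0$, and for every later gate the first requirement fails.

The writer and the eraser each have an \emph{idle} action, which pays $-1/2$. Every other action has a list of \emph{conditions} $\chi\in[0,1]$ and pays $-\sum_\chi(1-\chi)$. For a Boolean assignment $\omega$ to the variables of a rule, the conditions of $\omega$ are $R$ for each variable $R$ set to $1$, and $1-R$ for each variable $R$ set to $0$. The actions are as follows.
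\begin{center}
\begin{tabular}{llll}
agent & action & available if & conditions\\\hline
writer & $(k,\omega)$ & $f_k(\omega)=1$ & those of $\omega$, and $1-\hi_k$\\
eraser & $(k,\omega,k)$ & $f_k(\omega)=0$ & those of $\omega$, and $\lo_k$\\
eraser & $(k,\omega,k')$ & $f_k(\omega)=1$ and $k'>k$ & those of $\omega$, $1-\hi_k$, and $\lo_{k'}$
\end{tabular}
\end{center}
The push on work cell $j$ is
\[
\Pr(\text{the writer's first component is }j)-2\Pr(\text{the eraser's third component is at most }j),
\]
where idle actions count toward neither event. Finally, label $\lambda$ pays the steerer the sum of $\hi_{(g_\lambda,1)}$ over the four evaluators. The game has polynomial size, its tree has depth two, and its utilities lie in $[-50,50]$.

\begin{lemma}
\label{lem:eval}
In a $\tau$-well-supported equilibrium, the state of every work cell of a clean evaluator equals its correct value.
\end{lemma}

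\begin{proof}
Call a non-idle action \emph{perfect} if all its conditions equal $1$. An agent with a perfect action never idles. An action with a condition equal to $0$ is never played, since idling is better by $1/2$.

The eraser has no perfect action. Otherwise it never idles; let $k'$ be the largest third component in its support. The push on $k'$ is then at most $-1$, so $\lo_{k'}=0$ by (C1) and (C3). But $\lo_{k'}$ is a condition of a played action.

Suppose that the lemma fails, and let $k$ be the first cell whose state $x$ is not its correct value. Let $\omega$ be the correct assignment to the variables of $f_k$. For cells before $k$, both $\hi$ and $\lo$ equal the correct value. So every action with first component less than $k$ has a zero condition, and so does every action with first component $k$ and second component other than $\omega$.

If $f_k(\omega)=0$, the writer does not push $k$, and the push is at most $0$. As $x\ne0$, (C2) gives $x\ge\frac12-\tau$, and so $\lo_k=1$. Then $(k,\omega,k)$ is a perfect action of the eraser, which is impossible.

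If $f_k(\omega)=1$, every non-idle action played by the eraser has third component greater than $k$, and the push is at least $0$. As $x\ne1$, (C2) gives $x\le\frac12+\tau$, and so $\hi_k=0$. For each $k'>k$, the action $(k,\omega,k')$ is not perfect. Hence $\lo_{k'}<1$, and $\hi_{k'}=0$ by (C3). By~($*$), every writer action with first component greater than $k$ has a zero condition. The writer therefore plays the perfect action $(k,\omega)$ with probability one. The push on $k$ is $1$, so $x=1$ by (C1), a contradiction.
\end{proof}

\begin{lemma}
\label{lem:decode}
In a $\tau$-well-supported equilibrium, some clean evaluator reads a solution of the grid problem.
\end{lemma}

\begin{proof}
Call a position cell \emph{unsettled} if its state lies in $(0,\frac12-\tau)$ or $(\frac12+\tau,1)$. By (C2), the steerer then gives probability more than $1/2$ to $(i,+)$ or to $(i,-)$, respectively, where $i$ is the index of the cell. So at most one cell is unsettled. At every other position cell the readouts are Boolean, and $R_a+R_{a+5}$ does not depend on $a$. A state is within $\tau$ of at most one threshold $t/10$. Hence at least three evaluators are clean, and they read at most two different points. By Lemma~\ref{lem:eval}, some label pays the steerer at least $2$, while a label computed by no clean evaluator pays at most $1$. Thus every played label is $L(z)$ for a point $z$ read by a clean evaluator.

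Suppose that all clean evaluators compute the same label. The steerer then plays it with probability one. If it is $(i,+)$, then (C1) shows that they read $z_i=2$. If it is $(i,-)$, they read $z_i=0$. Both are impossible.

So the clean evaluators read two points $z$ and $z'$ with $L(z)\ne L(z')$. These differ only at the unsettled cell. They are joined by a grid edge whose label is played with probability more than $1/2$. This label is exactly one of $L(z)$ and $L(z')$, and the corresponding point is a solution.
\end{proof}

\begin{theorem}
\label{thm:lower}
Consider the problem of finding an $\varepsilon_0$-Nash equilibrium of a $\rho$-normalized polymatrix game over a tree of depth two.
\begin{itemize}
\item[(a)] For every constant $\rho>0$, the problem is PPAD-hard.
\item[(b)] Assume that, for some $\kappa>0$, no randomized algorithm solves \EOL{} instances of size $s$ in time $2^{O(s^\kappa)}$. Then there is a constant $c>0$ with the following property. If $\rho=\rho(m)$ is nonincreasing, computable in time polynomial in $m$, and $\omega(\log\log m/\log m)$, then no randomized algorithm solves the problem in expected time $\exp\big(m^{c\rho}\,\mathrm{polylog}(nm)\big)$.
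\end{itemize}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:grid} and~\ref{lem:decode}, an instance of size $s$ reduces to finding an $\varepsilon_0$-Nash equilibrium of a depth-two game with utilities in $[0,1/3]$. Its numbers of players and of actions are at most $m_0=s^C$, for a constant $C$. Take $B$ disjoint copies of this game and merge their roots into one player, who chooses an action in each copy and receives the average of her $B$ utilities. She has at most $m_0^B$ actions, and each neighbor has influence at most $1/B$ on her. All other players have degree at most two, so the new game is $(1/B)$-normalized. The regret of the merged root is the average of the regrets of her $B$ marginals. Hence an $\varepsilon_0$-Nash equilibrium restricts to an $\varepsilon_0$-Nash equilibrium of at least one copy. Taking $B=\lceil1/\rho\rceil$ proves (a).

For (b), let $m$ be the least integer with $m^{\rho(m)}\ge m_0^2$. By monotonicity, $m^{\rho(m)}\le2(m-1)^{\rho(m-1)}<2m_0^2$. Since $m^{\rho(m)}=(\log m)^{\omega(1)}$, it follows that $\log m=s^{o(1)}$. With $B=\lceil1/\rho(m)\rceil\le2/\rho(m)$ we have $n\le Bm_0\le m_0^B\le m$, and we pad the game to $m$ actions. Building it takes time $\mathrm{poly}(m)=\exp(s^{o(1)})$. An algorithm as in (b) would therefore solve the instance in expected time $\exp(s^{2Cc+o(1)})$. For $c=\kappa/(4C)$ this contradicts the assumption.
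\end{proof}

The construction also explains two features of Theorem~\ref{thm:main}. First, under the assumption in (b), the degree of the polylogarithm at $\rho=\log\log m/\log m$ must grow as $\varepsilon$ shrinks. For fixed $\varepsilon<\varepsilon_0$, take $B=\lceil m_0^{\varepsilon/\varepsilon_0}\rceil$ and $m=m_0^B$, and multiply all utilities by $\varepsilon/\varepsilon_0$. Influences on the root are then at most $\varepsilon/(\varepsilon_0B)\le\log\log m/\log m$, while $\log m=s^{O(\varepsilon)}$. So for small $\varepsilon$, time $\exp((\log m)^{\Omega(1/\varepsilon)})$ is needed.

Second, acyclicity is essential. In a single copy of the game, attach to each inner player a path of $m_0$ new players, all adjacent to the root, each of whom copies the readouts of her predecessor. Let the root use the averages of these copies as readouts. Properties (C1)--(C3) are unchanged, influences on the root are at most $1/m_0$, and all other degrees are at most three. Deleting the root leaves a forest. Hence finding an $\varepsilon_0$-Nash equilibrium is PPAD-hard for $(1/m)$-normalized games of treewidth two.

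We end by showing that the tables of Algorithm~\ref{alg:dp} cannot be expected to be complete.

\begin{theorem}
\label{thm:np}
Given a $(1/\log m)$-normalized polymatrix game over a tree of depth two and an action $j_0$ of the root, it is NP-hard to distinguish between the following cases: (i) $j_0$ has probability one in some Nash equilibrium; (ii) $j_0$ has probability at most $\sqrt{\varepsilon_0}$ in every $\varepsilon_0$-Nash equilibrium.
\end{theorem}

\begin{proof}
Take a 3-CNF formula with at most $s$ variables and $s$ clauses, and let $B\ge4$ be the least even integer with $2^B\ge s$. Give each variable $i$ a block of $B$ cells with zero push. Let $R^i\in[0,1]^B$ be the vector of their readouts $R_7$, and let $\mu_i$ be its average. The two literals of variable $i$ have values $\mu_i$ and $1-\mu_i$. The root has three kinds of actions:
\begin{itemize}
\item the action $j_0$, which pays $0$;
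\item for each $i$ and each $\eta\in\{-1,1\}^B$ with zero sum, an action that pays $\ip{\eta}{R^i}/B$;
\item for each clause, an action that pays $1$ minus the total value of its literals.
\end{itemize}
Pad all action sets to size $m=2^{3B}$. After rescaling, influences on the root are at most $1/(100B)\le1/\log m$.

If the formula is satisfiable, set every bit in block $i$ to the value of variable $i$ in a satisfying assignment. All bits then best respond, and no action of the root pays more than $0$. This is case (i).

If the formula is unsatisfiable, consider a $\tau$-well-supported equilibrium. By (C2) and (C3) each $R^i$ is Boolean, so the best action of the second kind for variable $i$ pays $\min\{\mu_i,1-\mu_i\}$. If all these payoffs are below $1/4$, round each $\mu_i$ to the nearest integer. The rounded assignment falsifies some clause, and the action of that clause pays more than $1/4$. In either case some action pays at least $1/4$, so $j_0$ is not played. The conversion to well-supported equilibria moves mass at most $\sqrt{\varepsilon_0}$, which gives case (ii).
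\end{proof}

\end{document}
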